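\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Zero variance self-normalized importance sampling with error bounds uniform over proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Owen's estimating equation version of self-normalized importance sampling obeys a central limit theorem, with a variance formula that good proposals make arbitrarily small. That theorem holds the proposals fixed and does not control the actual variance. We show that the actual mean squared error can be infinite at every sample size, for proposals arbitrarily close to optimal. We then give a safeguarded estimate that uses the same data and an interval containing the estimand. With six or more points per proposal, its mean squared error is at most a constant times Owen's formula, for all proposals. Asymptotically the constant is one, uniformly over proposals, under a condition that is vacuous for continuously distributed integrands. When the proposals vary with the sample size, asymptotic normality is equivalent to Lindeberg's condition. For the original estimate we prove a Berry--Esseen inequality with an absolute constant, which stays informative in the zero variance limit. We also prove that for fixed proposals its mean squared error is either always infinite or asymptotic to the formula. The last two results cover ordinary self-normalized importance sampling too.
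\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) estimates $\mu_0=\e_p(f(\bsx))$ when the density $p$ is known only up to a constant. No choice of proposal density brings its asymptotic variance below a positive floor \citep{hest:1988}. \citet{owen:2025} gets under that floor by combining an estimating equation in the manner of \citet{fiel:1954} with the positivisation of \citet{owen:zhou:2000}. His EE-SNIS estimate $\hat\mu$ uses $n_+$ points from a proposal $q_+$ and $n_-$ points from a proposal $q_-$. His main theorem is that $(\hat\mu-\mu_0)/\sigma_n\tod\dnorm(0,1)$, where
$$
\sigma_n^2=\frac{\sigma_+^2}{n_+}+\frac{\sigma_-^2}{n_-}
$$
and $\sigma^2_\pm$ are two ordinary importance sampling (OIS) variances. They vanish for $q_\pm\propto(f-\mu_0)_\pm p$. The theorem assumes fixed proposals, proportional sample sizes, a unique root, and a support condition on a neighborhood of $\mu_0$ that the optimal proposals usually violate.

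Two things separate that theorem from a guarantee of nearly zero variance. One, which Owen points out, is that it describes a limit law and need not describe $\var(\hat\mu)$. The other is the order of the limits. The sample size goes to infinity first, and only then do the proposals improve. Nothing in the theorem prevents the required sample size from diverging as the proposals approach the optimum. This is a real concern, because the optimal proposals vanish where $f=\mu_0$, and the slope of the estimating equation typically has infinite variance under them.

This paper closes both gaps. The first one cannot be closed for $\hat\mu$ itself, whose mean squared error (MSE) can be infinite however small $\sigma_n$ is. We therefore construct a safeguarded estimate $\check\mu$ from the same samples and an interval $I$ containing $\mu_0$. Our main result, Theorem~\ref{thm:main}, shows that
$$
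\e\bigl((\check\mu-\mu_0)^2\bigr)\le C(f,p,I)\,\sigma_n^2
$$
for all proposals and all $n_\pm\ge6$. The actual error can thus be driven to zero with twelve points. If $\mu_0$ is interior to $I$ and $\Pr_p(f(\bsx)=\mu_0)=0$, the theorem also gives
\begin{align}\label{eq:uniform}
\lim_{\epsilon\to0}\ \sup\biggl\{\frac{\e((\check\mu-\mu_0)^2)}{\sigma_n^2}\biggm| 0<\sigma_n\le\epsilon,\ n_\pm\ge\frac1\epsilon\biggr\}=1,
\end{align}
where the supremum is over all proposals and sample sizes. No higher moments are assumed. For the asymptotic statement, a slowly growing interval can replace prior knowledge of $I$. The theorem further gives a necessary and sufficient condition for asymptotic normality of both $\hat\mu$ and $\check\mu$, and this contains Owen's theorem.

Section~\ref{sec:notation} sets out the notation and defines $\check\mu$. Section~\ref{sec:properties} begins with examples showing why safeguards are needed and builds up to the main theorem. It then returns to $\hat\mu$, with a Berry--Esseen inequality and an exact criterion for convergence of its variance. Section~\ref{sec:references} compares these results with earlier ones and credits the techniques that we borrow. Section~\ref{sec:conclusions} discusses what remains open.

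\section{Notation}\label{sec:notation}

Let $p=p_u/c_p$ be a density on $\real^d$, where we can evaluate $p_u$ but not $c_p$. Put $Y=Y(\bsx)=f(\bsx)-\mu_0$ and $y_\pm=\max(\pm y,0)$. Like \citet{owen:2025}, we assume that $0<s^2=\e_p(Y^2)<\infty$. Let $m=\e_p(Y_+)=\e_p(Y_-)>0$. The optimal proposals are $q^*_\pm=Y_\pm p/m$. A statement with $\pm$ is made for each sign.

\subsection{The estimating equation}

All proposals in this paper are normalized densities with
\begin{align}\label{eq:support}
q_\pm(\bsx)>0\quad\text{whenever}\quad Y_\pm(\bsx)p(\bsx)>0.
\end{align}
This is Owen's support condition at the single point $\mu_0$, and $q_\pm^*$ satisfy it. We write $w_\pm=p/q_\pm$, taken to be $\infty$ where $q_\pm=0$.

The points $\bsx_{i\pm}$ for $1\le i\le n_\pm$ are IID from $q_\pm$. Let $n=n_++n_-$ and $n_*=\min(n_+,n_-)$, and abbreviate $f(\bsx_{i\pm})$, $Y(\bsx_{i\pm})$ and $w_\pm(\bsx_{i\pm})$ to $f_{i\pm}$, $Y_{i\pm}$ and $w_{i\pm}$. The two samples are independent unless we say otherwise. In \emph{paired sampling}, $n_+=n_-$ and the pairs $(\bsx_{i+},\bsx_{i-})$ are IID from any coupling of $q_+$ and $q_-$.

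The EE-SNIS estimate is a zero of
$$
\Psi(\mu)=\frac1{n_+}\sum_{i=1}^{n_+}(f_{i+}-\mu)_+w_{i+}-\frac1{n_-}\sum_{i=1}^{n_-}(f_{i-}-\mu)_-w_{i-}.
$$
Using $p_u$ in place of $p$ rescales $\Psi$ and changes none of our estimates. The function $\Psi$ is continuous, nonincreasing and piecewise linear. It is nonnegative at the smallest observed $f$ and nonpositive at the largest, so it has a zero in the observed range. We let $\hat\mu$ be the zero of least absolute value. That convention matters only in Section~\ref{sec:fixed}. Paired sampling with $\bsx_{i+}=\bsx_{i-}$ makes $\hat\mu$ the ordinary SNIS estimate.

For a set $A$ let $\hat P_\pm(A)=n_\pm^{-1}\sum_iw_{i\pm}1\{\bsx_{i\pm}\in A\}$. Except at finitely many $t$, the slope of $\Psi$ at $\mu_0+t$ is $-S(t)$, where
\begin{align}\label{eq:slope}
S(t)=\hat P_+(Y>t)+\hat P_-(Y<t).
\end{align}

\subsection{The variance formula}

The variables $W_{i\pm}=(Y_{i\pm})_\pm w_{i\pm}/m$ have mean one by \eqref{eq:support}. Define $\sigma_\pm^2=m^2\var(W_{1\pm})$. These are Owen's variances, computed with $p$ in place of $p_u$, as the normalization in his theorem requires. With bars denoting sample averages, put
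$$
L=\Psi(\mu_0)=m(\bar W_+-\bar W_-)\quad\text{and}\quad\sigma_n^2=\var(L).
$$
We assume that $\sigma_n<\infty$. For independent samples, $\sigma_n^2=\sigma_+^2/n_++\sigma_-^2/n_-$.

A \emph{unit} is a single point under independent sampling and a pair under paired sampling. When $\sigma_n>0$, write $L/\sigma_n=\sum_i\xi_i$, where $\xi_i$ is the centered contribution of unit $i$, and let
$$
\Lambda_n=\sum_i\e\bigl(g(|\xi_i|)\bigr)\quad\text{for}\quad g(u)=\min(u^2,u^3).
$$
Lindeberg's condition for $L$ is equivalent to $\Lambda_n\to0$. By dominated convergence, it holds whenever $n_*\to\infty$ with the proposals, and any coupling, held fixed.

\subsection{A safeguarded estimate}

Let $I$ be a closed interval of length $R$ that contains $\mu_0$. To \emph{clip} a number is to replace it by the nearest point of $I$, and $\hat\mu_I$ is the clipped $\hat\mu$. For $n_\pm\ge6$ we compute $\check\mu$ as follows.
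\begin{enumerate}
\item Divide each sample into three parts of nearly equal size. For $j=1,2,3$, let $c_j$ be the clipped EE-SNIS estimate from the two $j$'th parts. Let $c$ be the median of $c_1,c_2,c_3$.
\item If $\Psi(c)=0$, set $\check\mu=c$. Otherwise let $S^*$ be the largest absolute slope of $\Psi$ between $c$ and $\hat\mu$, and get $\check\mu$ by clipping
$$
T=c+\Psi(c)/S^*.
$$
\end{enumerate}
Step 2 is a damped Newton step, and it needs no further evaluations of $f$ or $p_u$. When it is taken, $0<|\Psi(c)|\le S^*|\hat\mu-c|$. So $S^*>0$ and $T$ lies between $c$ and $\hat\mu$. Therefore
\begin{align}\label{eq:between}
|\check\mu-\mu_0|\le\max\bigl(|c-\mu_0|,\,|\hat\mu_I-\mu_0|\bigr).
\end{align}

\section{Properties of $\hat\mu$ and $\check\mu$}\label{sec:properties}

\subsection{How the variance formula can fail}

A natural way to meet Owen's support condition is a defensive mixture \citep{hest:1995},
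\begin{align}\label{eq:defensive}
q_\pm=(1-\epsilon)q_\pm^*+\epsilon q_0,\qquad0<\epsilon<1,
\end{align}
with a heavy tailed $q_0$. Then $W_{i\pm}\le1/(1-\epsilon)$, so $\sigma_\pm^2\le m^2\epsilon/(1-\epsilon)$, which is as small as we like.

\begin{proposition}\label{prop:gumbel}
Let $p(x)=\exp(-x-e^{-x})$ on $\real$, let $f(x)=x$, and let $q_0$ in \eqref{eq:defensive} be the Cauchy density. Then $\e(\hat\mu^2)=\infty$ for all $\epsilon$ and all $n_\pm$. The same holds for ordinary SNIS with proposal $q_0$.
\end{proposition}
\begin{proof}
Let $t$ be large. Suppose that $x_{1+}\in[t+1,2t]$ and that every $x_{i-}\le-\log(6t)$. Because $q_+$ is bounded, the first average in $\Psi(t)$ is at least a constant times $e^{-2t}$. At $x=-u$ with $u\ge\log(6t)$,
$$
(t-x)w_-(x)\le\epsilon^{-1}\pi(e^u+u)(1+u^2)\exp(u-e^u)\le\exp(-e^u/2)\le e^{-3t}.
$$
Hence $\Psi(t)>0$ and $\hat\mu>t$. The event has probability at least a constant times $t^{-1}(\log t)^{-n_-}$, so $\int_0^\infty t\Pr(\hat\mu>t)\rd t=\infty$. For SNIS, put one point in $[t+1,2t]$ and all the others below $-\log(6t)$.
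\end{proof}

In this example the weights are bounded and $f$ has all moments under $p$. The next result shows that no other use of the same data removes the problem while keeping the zero variance property. Some side information, such as $I$, is necessary.

\begin{proposition}\label{prop:impossible}
Fix $n_\pm$. Let $\mu^\circ$ be a measurable function of the values $f(\bsx_{i\pm})$ and $p_u(\bsx_{i\pm})/q_\pm(\bsx_{i\pm})$. Suppose that for every $f$ and $p_u$, we have $\mu^\circ=\mu_0$ almost surely when $q_\pm=q_\pm^*$. Then there are $f$, $p$ and $q_0$ for which $\mu^\circ$ has infinite MSE under \eqref{eq:defensive}, for every $\epsilon$.
\end{proposition}
\begin{proof}
Suppose that every point of the $+$ sample reports the values $(k+1,a)$ and every point of the $-$ sample reports $(k,b)$, where $a,b>0$. These are the data that $q_\pm^*$ produce when $(f,p_u)$ equals $(k+1,a)$ on $[0,1)$ and $(k,b)$ on $[-1,0)$, with $p_u=0$ elsewhere. So $\mu^\circ>k$ for all such data.

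Now take $f(x)=\lfloor x\rfloor$ and $p(x)=2^{-\lfloor x\rfloor}$ on $[1,\infty)$. Let $q_0$ be positive and constant on each cell $[k,k+1)$, with mass at least $2^{-j-2}$ on each of the cells $k=2^{j^2}$ and $k=2^{j^2}+1$, for $j\ge1$. The weights are then constant on cells, and data of the above form with $k=2^{j^2}$ have probability at least $(\epsilon2^{-j-2})^n$. The second moment of $\mu^\circ$ is at least $\sum_j4^{j^2}(\epsilon2^{-j-2})^n=\infty$.
\end{proof}

Clipping makes the MSE finite, but clipping alone does not give \eqref{eq:uniform}.

\begin{proposition}\label{prop:clip}
Let $p=\dnorm(0,1)$, $f(x)=x$, $I=[-10,10]$ and $n_\pm=N$. There are proposals depending on $N$, with $\sigma_\pm\to0$, for which $\liminf_{N\to\infty}\e(\hat\mu_I^2)/\sigma_n^2>3$.
\end{proposition}
\begin{proof}
Here $\mu_0=0$ and $m<0.4$. Take $q_-=q_-^*$ and $\lambda=5.5$. Let $A=(y_N,\infty)$ have probability $\lambda/(mN^2)$ under $q_+^*$, so that $y_N\to\infty$. Get $q_+$ by rescaling $q_+^*$ on $A$ and on its complement to give $A$ probability $N^{-3}$. Then $W_{1+}$ equals $\lambda N/m$ on $A$ and is constant elsewhere. Hence $\sigma_+^2\sim\lambda^2/N$ and $\sigma_n^2\sim\lambda^2/N^2$.

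Some $x_{i+}$ falls in $A$ with probability asymptotic to $N^{-2}$. The first average in $\Psi(10)$ is then at least $\lambda(1-10/y_N)$. The second average is independent of that event and tends in probability to $5+m<\lambda$. So $\Pr(\hat\mu_I=10)\ge(1-o(1))N^{-2}$, and the lower limit is at least $100/\lambda^2>3$.
\end{proof}

\subsection{A bound for every sample size}

In the proofs from here through Section~\ref{sec:be}, we subtract $\mu_0$ from $f$ and from $I$, so that $\mu_0=0$. Those proofs hold for any choice of zero of $\Psi$, which makes the shift harmless.

For $n_\pm\ge2$, divide each sample into halves $j=1,2$, each having at least a third of its points. Let $\bar W_{j\pm}$ and $U_{j\pm}$ be the averages of $W_{i\pm}$ and of $W_{i\pm}|Y_{i\pm}|$ over half $j$. Put
$$
Q_\pm=\sum_{j=1}^2(\bar W_{j\pm}-1)^2\quad\text{and}\quad M_\pm=U_{1\pm}U_{2\pm}.
$$
Then $\e(Q_++Q_-)\le6\sigma_n^2/m^2$. Also $\e(U_{j\pm})=\e_p(Y_\pm^2)/m$ whatever the proposals are, so $\e(M_\pm)\le s^4/m^2$.

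\begin{proposition}\label{prop:envelope}
For $n_\pm\ge2$,
\begin{align}\label{eq:envelope}
(\hat\mu_I-\mu_0)^2\le144R^2(Q_++Q_-)+576(Q_+M_-+Q_-M_+).
\end{align}
Consequently $\e((\hat\mu_I-\mu_0)^2)\le C(R^2/m^2+s^4/m^4)\sigma_n^2$ for an absolute constant $C$.
\end{proposition}
\begin{proof}
If some $\bar W_{j\pm}<1/2$, then $\hat\mu_I^2\le R^2\le4R^2(Q_++Q_-)$. Assume therefore that all four are at least $1/2$. Let
$$
H_\pm=\frac1{n_\pm}\sum_{i=1}^{n_\pm}\frac{W_{i\pm}}{R+|Y_{i\pm}|}.
$$
By the Cauchy--Schwarz inequality on half $j$, we have $3H_\pm\ge\bar W_{j\pm}^2/(R\bar W_{j\pm}+U_{j\pm})$. Thus $1/H_\pm\le6R+12\min_jU_{j\pm}$, and so $H_\pm^{-2}\le72R^2+288M_\pm$.

For $0<t\le R$ and $y\in\real$,
$$
y_+-(y-t)_+\ge\frac{ty_+}{R+|y|}\quad\text{and}\quad(y-t)_--y_-\ge\frac{ty_-}{R+|y|}.
$$
Therefore $L-\Psi(t)\ge tm(H_++H_-)$. If $\hat\mu_I>0$, then $\Psi(\hat\mu_I)\ge0$ and we may take $t=\hat\mu_I$. The case $\hat\mu_I<0$ is symmetric, and so
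$$
|\hat\mu_I|\le\frac{|\bar W_+-\bar W_-|}{H_++H_-}\le\frac{|\bar W_+-1|}{H_-}+\frac{|\bar W_--1|}{H_+}.
$$
Squaring and using $(\bar W_\pm-1)^2\le Q_\pm$ gives \eqref{eq:envelope}. The MSE bound follows because $Q_\pm$ is independent of $M_\mp$.
\end{proof}

The product $M_\pm$ takes the place of a square of $U_{j\pm}$, which could have infinite mean. That is why no moment beyond $s^2$ and $\sigma_n^2$ appears.

\subsection{The slope near $\mu_0$}

We now hold $f$ and $p$ fixed and let the design vary along a sequence. A design consists of $n_\pm$, $q_\pm$ and $I$. Put
$$
\beta_n=\sigma_n^2+\frac1{n_*}+\alpha_n,\quad\text{where}\quad\alpha_n=\sum_\pm\e_p\Bigl(1\{Y=0\}\min\Bigl(1,\frac{w_\pm}{n_\pm}\Bigr)\Bigr).
$$
We call the sequence \emph{regular} if $\sigma_n>0$, the intervals eventually contain $[\mu_0-r,\mu_0+r]$ for a fixed $r>0$, and $R^2\beta_n\to0$. Then $\beta_n\to0$ as well.

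If $\Pr_p(Y=0)=0$, then $\alpha_n=0$. For a fixed $I$ with $\mu_0$ in its interior, regularity then asks only that $n_*\to\infty$ and $0<\sigma_n\to0$. With no prior knowledge we can take $I=[-\log n_*,\log n_*]$, at the price of asking for $\sigma_n\log n_*\to0$. If $Y$ has an atom at zero, then $\alpha_n\to0$ for any fixed proposals with
\begin{align}\label{eq:atom}
{\Pr}_p\bigl(Y=0\text{ and }q_+(\bsx)q_-(\bsx)=0\bigr)=0.
\end{align}
Owen's support condition implies \eqref{eq:atom}.

For $\delta>0$ let
$$
D_\delta=\hat P_+(Y\ge\delta)+\hat P_-(Y\le-\delta)+\min_\pm\hat P_\pm(Y=0).
$$
Equation \eqref{eq:slope} shows that for $0<|t|<\delta$,
\begin{align}\label{eq:sandwich}
0\le S(t)-D_\delta\le\bigl|\hat P_+(Y=0)-\hat P_-(Y=0)\bigr|+\sum_\pm\hat P_\pm(0<|Y|<\delta).
\end{align}
Let $\hat P^J_\pm$ be $\hat P_\pm$ with only the terms $i\in J$ retained, still divided by $n_\pm$.

\begin{proposition}\label{prop:slope}
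Along a regular sequence, for fixed $\delta,\epsilon>0$ and for $A=\{\pm Y\ge\delta\}$ or $A=\{Y=0\}$,
\begin{align}\label{eq:lln}
\max_J\Pr\Bigl(\Bigl|\hat P_\pm^J(A)-\frac{|J|}{n_\pm}{\Pr}_p(A)\Bigr|>\epsilon\Bigr)=O(\beta_n).
\end{align}
Furthermore,
\begin{align}\label{eq:linear}
\esssup_{|t|\le\sqrt{\sigma_n}}|S(t)-1|=o_p(1)\quad\text{and}\quad\hat\mu-\mu_0=L+o_p(\sigma_n).
\end{align}
Equation \eqref{eq:linear} also holds as $n\to\infty$ under paired sampling with a fixed coupling, if $\sigma_n>0$ and \eqref{eq:atom} holds.
\end{proposition}
\begin{proof}
On $A=\{\pm Y\ge\delta\}$ we have $w_{i\pm}\le mW_{i\pm}/\delta$. So $\hat P_\pm^J(A)$ has variance at most $(m^2/n_*+\sigma_n^2)/\delta^2$, and its mean is the centering in \eqref{eq:lln}. For $A=\{Y=0\}$, delete the terms with $w_{i\pm}>n_\pm$. This alters $\hat P^J_\pm(A)$ with probability at most $\Pr_p(Y=0,\,w_\pm>n_\pm)\le\alpha_n$. What remains has mean within $\alpha_n$ of the centering and variance at most $\alpha_n$. In both cases Chebyshev's inequality gives \eqref{eq:lln}.

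Let $\rho_\delta=\Pr_p(0<|Y|<\delta)$. By \eqref{eq:lln}, $D_\delta\to1-\rho_\delta$ in probability, and the first term on the right of \eqref{eq:sandwich} is $o_p(1)$. For a fixed coupling, these two facts follow from the law of large numbers for each sample. The last sum in \eqref{eq:sandwich} has mean at most $2\rho_\delta$. Letting $\delta\to0$ proves the first half of \eqref{eq:linear}.

Now $\Psi(t)=L-\int_0^tS(u)\rd u$ and $L=O_p(\sigma_n)$. So $\Psi(\sqrt{\sigma_n})<0<\Psi(-\sqrt{\sigma_n})$ with probability tending to one. Then $|\hat\mu|<\sqrt{\sigma_n}$, and $L=\int_0^{\hat\mu}S(u)\rd u=\hat\mu(1+o_p(1))$.
\end{proof}

\subsection{Mean squared error and asymptotic normality}

Our main result follows. The difficulty in part (b) is that $L^2/\sigma_n^2$ need not be uniformly integrable. All of the variance may come from events of vanishing probability, as it does in Proposition~\ref{prop:clip}, and \eqref{eq:linear} says nothing about such events.

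\begin{theorem}\label{thm:main}
Let the two samples be independent, with $n_\pm\ge6$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all proposals,
$$
\e\bigl((\check\mu-\mu_0)^2\bigr)\le C\Bigl(\frac{R^2}{m^2}+\frac{s^4}{m^4}\Bigr)\Bigl(\frac{\sigma_+^2}{n_+}+\frac{\sigma_-^2}{n_-}\Bigr).
$$
\item[(b)] Along every regular sequence of designs,
$$
\e\bigl((\check\mu-\mu_0)^2\bigr)\le(1+o(1))\Bigl(\frac{\sigma_+^2}{n_+}+\frac{\sigma_-^2}{n_-}\Bigr).
$$
\item[(c)] Along every regular sequence, $\check\mu-\hat\mu=o_p(\sigma_n)$, and the statements
$$
\Lambda_n\to0,\qquad\frac{\hat\mu-\mu_0}{\sigma_n}\tod\dnorm(0,1),\qquad\frac{\check\mu-\mu_0}{\sigma_n}\tod\dnorm(0,1)
$$
are equivalent. When they hold, both $\var(\check\mu)$ and $\e((\check\mu-\mu_0)^2)$ are asymptotic to $\sigma_n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each of the three parts of a sample has at least two points and at least a quarter of that sample. So Proposition~\ref{prop:envelope} applies to $c_j$, with at most $4\sigma_n^2$ in place of $\sigma_n^2$. By \eqref{eq:between}, $\check\mu^2\le\hat\mu_I^2+\sum_jc_j^2$, and (a) follows.

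For the rest of the proof, constants may depend on $f$, $p$ and $r$. Apply Proposition~\ref{prop:envelope} to part $j$ with the interval $[-r,r]$. Markov's inequality gives $\Pr(|c_j|\ge t)\le C\sigma_n^2/t^2$ for $0<t\le r$. The $c_j$ are independent, and $|c|\ge t$ requires $|c_j|\ge t$ for two of them. Therefore
\begin{align}\label{eq:pilot}
\Pr(|c|\ge t)\le C\sigma_n^4/t^4,\qquad0<t\le r.
\end{align}
Because $|c|\le R$ and $R^2\sigma_n^2\to0$, it follows that for every $K>0$,
\begin{align}\label{eq:pilotui}
\limsup\ \sigma_n^{-2}\,\e\bigl(c^21\{|c|>K\sigma_n\}\bigr)\le C/K^2.
\end{align}

Next we show that
\begin{align}\label{eq:checklinear}
\check\mu=L+o_p(\sigma_n).
\end{align}
Both $c$ and $\hat\mu$ are $O_p(\sigma_n)$, so by \eqref{eq:linear}, $S$ is uniformly $1+o_p(1)$ between them. Outside an event of vanishing probability, $\Psi(c)=0$ then forces $\check\mu=c=\hat\mu$. If $\Psi(c)\ne0$, let $\bar S$ be the average of $S$ between $c$ and $\hat\mu$. Then $\Psi(c)=(\hat\mu-c)\bar S$, and so $T-\hat\mu=(c-\hat\mu)(1-\bar S/S^*)=o_p(\sigma_n)$. Clipping changes $T$ with vanishing probability, which proves \eqref{eq:checklinear}.

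(b) Fix $\epsilon\in(0,1)$ and choose $\delta\in(0,r]$ with $\Pr_p(0<|Y|<\delta)\le\epsilon/4$. Let $E=E_1\cup E_2$, where $E_1=\{|c|\ge\delta\}$ and $E_2=\{D_\delta<1-\epsilon\}$. We claim that outside $E$,
\begin{align}\label{eq:damped}
|\check\mu|\le|c|+|L|/(1-\epsilon),
\end{align}
however large $L$ is. We may assume that $\Psi(c)\ne0$ and, by symmetry, that $c\ge0$. The segment from $c$ to $\hat\mu$ begins inside $(-\delta,\delta)$, so $S^*\ge D_\delta\ge1-\epsilon$ by \eqref{eq:sandwich}. Since $\Psi(c)\le L$, we have $T\le c+|L|/S^*$. If $T<0$, then $\hat\mu<0$ and the segment contains $[0,c]$. In that case $\Psi(c)\ge L-cS^*$, and so $T\ge L/S^*$. Clipping does not increase $|T|$, and \eqref{eq:damped} follows.

The next step is to show that
\begin{align}\label{eq:bad}
\e(\hat\mu_I^21_E)=o(\sigma_n^2).
\end{align}
By \eqref{eq:pilot}, $E_1$ contributes $O(R^2\sigma_n^4)=o(\sigma_n^2)$. For $E_2$, fix an integer $k\ge4/\epsilon$, and divide each of the four half samples into $k$ groups of nearly equal size. For large $n_*$, no group has more than a fraction $1/k$ of its sample. Let $Z_\ell$ be the sum of $W_{i\pm}-1$ over group $\ell$, divided by the size of its half. Then
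$$
Q_++Q_-\le k\sum_{\ell=1}^{4k}Z_\ell^2\quad\text{and}\quad\sum_{\ell=1}^{4k}\e(Z_\ell^2)=\e(Q_++Q_-)\le\frac{6\sigma_n^2}{m^2}.
$$
Deleting the terms of group $\ell$ from $D_\delta$ gives a variable $D_\delta^{(\ell)}\le D_\delta$ that is independent of $Z_\ell$. Replacing each weighted average in $D_\delta^{(\ell)}$ by its centering from \eqref{eq:lln} gives at least $(1-1/k)(1-\epsilon/4)\ge1-\epsilon/2$. Hence $\Pr(D_\delta^{(\ell)}<1-\epsilon)=O(\beta_n)$, and
$$
\e\bigl((Q_++Q_-)1_{E_2}\bigr)\le k\sum_\ell\e(Z_\ell^2)\Pr\bigl(D_\delta^{(\ell)}<1-\epsilon\bigr)=O(\beta_n\sigma_n^2).
$$
Now use \eqref{eq:envelope} and the independence of $Q_\pm$ and $M_\mp$. For any $K>0$,
$$
\sigma_n^{-2}\,\e(\hat\mu_I^21_{E_2})\le(R^2+K)\,O(\beta_n)+C\max_\pm\e\bigl(M_\pm1\{M_\pm>K\}\bigr).
$$
The first term tends to zero. For any $a>0$, $U_{j\pm}$ is at most $a\bar W_{j\pm}$, which is bounded in $L^2$ along the sequence, plus a nonnegative variable with mean at most $\e_p(Y^21\{|Y|>a\})/m$. So the $U_{j\pm}$ are uniformly integrable. Their products $M_\pm$ are too, because the factors are independent. Letting $K\to\infty$ proves \eqref{eq:bad}.

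Finally let $V=(|\check\mu|-|L|/(1-\epsilon))_+$. By \eqref{eq:between} and \eqref{eq:damped},
$$
V\le\min(V,|c|)+|\hat\mu_I|1_E.
$$
We have $V=o_p(\sigma_n)$ by \eqref{eq:checklinear}, so \eqref{eq:pilotui} gives $\e(\min(V,|c|)^2)=o(\sigma_n^2)$. With \eqref{eq:bad}, this shows that $\e(V^2)=o(\sigma_n^2)$. By Minkowski's inequality, $\e(\check\mu^2)^{1/2}\le\sigma_n/(1-\epsilon)+o(\sigma_n)$. Since $\epsilon$ was arbitrary, (b) holds.

(c) By \eqref{eq:linear} and \eqref{eq:checklinear}, each of the two limit laws is equivalent to $L/\sigma_n\tod\dnorm(0,1)$. Because $\max_i\var(\xi_i)\le1/n_*\to0$, the Lindeberg--Feller theorem makes that equivalent to $\Lambda_n\to0$. In that case Fatou's lemma and (b) give $\e(\check\mu^2)/\sigma_n^2\to1$. Boundedness in $L^2$ and the limit law give $\e(\check\mu)/\sigma_n\to0$.
\end{proof}

Parts (b) and (c) together give \eqref{eq:uniform}. Part (a) can also be applied conditionally on proposals learned from a pilot run. The unconditional bound then has $\e(\sigma_n^2)$ in place of $\sigma_n^2$.

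For fixed proposals with $\sigma_n>0$, part (c) gives Owen's conclusion whenever $n_*\to\infty$ and \eqref{eq:atom} holds. It needs neither proportional sample sizes, nor a unique root, nor support on a neighborhood of $\mu_0$. Condition \eqref{eq:atom} is necessary as well. Suppose, say, that $\Pr_p(Y=0,\,q_-(\bsx)=0)=b>0$. Then $\hat P_-(Y=0)\to\Pr_p(Y=0)-b$, and the proof of \eqref{eq:linear} shows that $S(t)\to1-b$ in probability, uniformly over $0<t\le\sigma_n$. So $\Psi(\mu_0+\sigma_n)/\sigma_n=L/\sigma_n-(1-b)+o_p(1)$. With $\Phi$ the $\dnorm(0,1)$ distribution function, $\Pr(\hat\mu-\mu_0\le\sigma_n)$ then tends to $\Phi(1-b)$ instead of $\Phi(1)$.

\subsection{Accuracy of the normal approximation}\label{sec:be}

Here we bound
$$
\Delta_n=\sup_{z\in\real}\bigl|\Pr(\hat\mu-\mu_0\le z\sigma_n)-\Phi(z)\bigr|
$$
for the original estimate. We use the nonuniform inequality of \citet{chen:shao:2001}. It states that for independent $X_i$ with mean zero and $\sum_i\e(X_i^2)=1$, and for all $x\in\real$,
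\begin{align}\label{eq:chenshao}
\Bigl|\Pr\Bigl(\sum_iX_i\le x\Bigr)-\Phi(x)\Bigr|\le C\sum_i\e\Bigl(g\Bigl(\frac{|X_i|}{1+|x|}\Bigr)\Bigr)
\end{align}
with an absolute constant $C$. Taking limits from the left gives the same bound for $\Pr(\sum_iX_i<x)$. For $\eta>0$ define
$$
\kappa_n(\eta)=\sum_\pm\e_p\Bigl(1\{\pm Y\ge-\eta\}\min\bigl(1,\sqrt{w_\pm/n_\pm}\,\bigr)\Bigr).
$$

\begin{theorem}\label{thm:be}
There is an absolute constant $C$ such that under independent or paired sampling with $\sigma_n>0$, for all $n_\pm\ge1$ and $\eta>0$,
\begin{align}\label{eq:be}
\Delta_n\le C\bigl(\Lambda_n+\kappa_n(\eta)\bigr)+\Phi(-\eta/\sigma_n).
\end{align}
For independent samples,
\begin{align}\label{eq:kappa}
\kappa_n(\eta)\le8\Lambda_n+\e_p\biggl(\min\biggl(1,\sqrt{\frac{2m}{n_*|Y|}}+\frac{\sigma_n}{|Y|}\biggr)\biggr)+{\Pr}_p(|Y|\le\eta),
\end{align}
where the minimum is one at $Y=0$.
\end{theorem}
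\begin{proof}
Write $\kappa=\kappa_n(\eta)$ and $\epsilon=\Lambda_n+\kappa$. We may assume that $\epsilon\le1/16$. Let $z_0=1/(4\sqrt\epsilon)\ge1$ and $z_1=\min(z_0,\eta/\sigma_n)$. For $t=z\sigma_n$, monotonicity gives
\begin{align}\label{eq:invert}
\Pr(\Psi(t)<0)\le\Pr(\hat\mu\le t)\le\Pr(\Psi(t)\le0).
\end{align}
The case $z=0$ follows at once from \eqref{eq:chenshao}.

Let $0<|z|\le z_1$, and define
$$
h_+(y)=\frac{y_+-(y-t)_+}t\quad\text{and}\quad h_-(y)=\frac{(y-t)_--y_-}t.
$$
These functions are nonnegative and sum to one, and $h_\pm(y)=0$ when $\pm y<-\eta$. We have $\Psi(t)/\sigma_n=\sum_i(\xi_i-zd_i)$, where $d_i$ is the sum of $h_\pm(Y)w_\pm/n_\pm$ over the one or two points of unit $i$. Get $d_i'\in[0,2]$ by omitting any point with $w_\pm>n_\pm$. The probability that some $d'_i\ne d_i$ is at most $\sum_\pm\Pr_p(w_\pm>n_\pm,\,\pm Y\ge-\eta)\le\kappa$. The definition of $\kappa$ also gives
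$$
b\equiv\sum_i\e(d_i')\in[1-\kappa,1],\qquad\sum_i\e(d_i'^{\,3/2})\le\sqrt2\,\kappa,\qquad\sum_i\e(d_i'^{\,2})\le2\kappa.
$$
When $|\xi_i|\le1$, Young's inequality gives $|\xi_i|d_i'\le(|\xi_i|^3+2d_i'^{\,3/2})/3$. Otherwise $|\xi_i|d_i'\le2\xi_i^2$. Hence $\sum_i\e(|\xi_i|d_i')\le2\epsilon$.

Put $X_i=\xi_i-z(d_i'-\e(d_i'))$ and $B^2=\sum_i\e(X_i^2)$. Then
$$
|B^2-1|\le4\epsilon|z|+2\epsilon z^2\le2\epsilon(1+|z|)^2\le1/2.
$$
With $d_i'$ in place of $d_i$, the outer events in \eqref{eq:invert} compare $\sum_iX_i/B$ with $x=zb/B$. We have $B(1+|x|)\ge(1+|z|)/2$, and $g(2u+2v)\le64(g(u)+v^2)$ for $u,v\ge0$. So the error in \eqref{eq:chenshao} is at most
$$
C\sum_i\e\Bigl(g\bigl(2|\xi_i|+2|d_i'-\e(d_i')|\bigr)\Bigr)\le64C(\Lambda_n+2\kappa).
$$
Also $x/z\ge3/4$ and $|x-z|\le5\epsilon|z|(1+|z|)^2$. Therefore
$$
|\Phi(x)-\Phi(z)|\le5\epsilon|z|(1+|z|)^2\,\Phi'(3z/4)\le C\epsilon.
$$
This bounds the error by $C\epsilon$ for $|z|\le z_1$. By monotonicity, the error for $|z|>z_1$ is at most $C\epsilon+\Phi(-z_1)$. Since $\Phi(-z_0)\le1/(2z_0^2)=8\epsilon$, we obtain \eqref{eq:be}.

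For \eqref{eq:kappa}, the sets $\{-\eta\le\pm Y\le0\}$ together contribute at most $\Pr_p(|Y|\le\eta)+\Pr_p(Y=0)$ to $\kappa$. The term $\Pr_p(Y=0)$ is the part of the expectation in \eqref{eq:kappa} that comes from $Y=0$. On $\{\pm Y>0\}$ put $v=w_\pm/n_\pm$. If $|Y|w_\pm\le2m$, or $|Y|\le\sigma_n$, or $\sqrt v\le\sigma_n/|Y|$, then $\min(1,\sqrt v)$ is at most the minimum in \eqref{eq:kappa}. Let $A_\pm$ be the remainder of $\{\pm Y>0\}$. A point of the $\pm$ sample that falls in $A_\pm$ has
$$
2|\xi|=\frac{2(|Y|w_\pm-m)}{n_\pm\sigma_n}\ge\frac{|Y|v}{\sigma_n}\ge\max(v,\sqrt v),
$$
and so $v\min(1,\sqrt v)\le g(2|\xi|)\le8g(|\xi|)$. Therefore
$$
\sum_\pm\e_p\bigl(1_{A_\pm}\min(1,\sqrt v)\bigr)=\sum_\pm n_\pm\e_{q_\pm}\bigl(1_{A_\pm}v\min(1,\sqrt v)\bigr)\le8\Lambda_n,
$$
which completes the proof.
\end{proof}

Suppose that $\Pr_p(|Y|\le\delta)\le\rho\delta$ for all $\delta>0$, as happens when $f(\bsx)$ has a bounded density under $p$, and that $\rho\sigma_n\le1/2$. Then $\e_p(|Y|^{-1/2})\le2\sqrt\rho$ and $\e_p(\min(1,\sigma_n/|Y|))\le\rho\sigma_n(1-\log(\rho\sigma_n))$. Taking $\eta=\sigma_n(-2\log(\rho\sigma_n))^{1/2}$ gives, for independent samples,
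$$
\Delta_n\le C\Bigl(\Lambda_n+\sqrt{\frac{\rho m}{n_*}}+\rho\sigma_n\log\frac1{\rho\sigma_n}\Bigr).
$$
The first term is the usual bound for the OIS statistic $L$. The other two pay for solving the estimating equation. They involve the proposals only through $\sigma_n$, and they stay small as the proposals approach $q_\pm^*$.

\subsection{Fixed proposals without safeguards}\label{sec:fixed}

It remains to say when $\sigma_n^2$ describes the variance of $\hat\mu$ itself. For fixed proposals, the failure in Proposition~\ref{prop:gumbel} is the only possible kind.

\begin{theorem}\label{thm:dichotomy}
Fix proposals that satisfy \eqref{eq:atom}. Use independent sampling, or paired sampling with a fixed coupling. Suppose that $\sigma_n>0$, and let $n\to\infty$ with $n_+/n\to\theta\in(0,1)$. If $\e(\hat\mu^2)<\infty$ for even one choice of sample sizes, then
\begin{align}\label{eq:l2}
\e\bigl((\hat\mu-\mu_0-L)^2\bigr)=o(\sigma_n^2),\quad\text{and so}\quad\var(\hat\mu)/\sigma_n^2\to1.
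\end{align}
This is the case when $\e_{q_\pm}(f(\bsx)^2)<\infty$. Without any such assumption, \eqref{eq:l2} holds for $\hat\mu$ clipped to $[-n,n]$.
\end{theorem}
\begin{proof}
Here $\sigma_n^2$ has exact order $1/n$. Also $L^2/\sigma_n^2$ is uniformly integrable, because it has mean one and $L/\sigma_n\tod\dnorm(0,1)$. Let $\gamma=\min_\pm\Pr_p(\pm Y>0)/2>0$, and let $G$ be the event that $\hat P_+(Y>0)\ge\gamma$ and $\hat P_-(Y<0)\ge\gamma$. On $G$, equation \eqref{eq:slope} gives $S(t)\ge\gamma$ for all $t$, and so $|\hat\mu-\mu_0|\le|L|/\gamma$. By \eqref{eq:linear} and uniform integrability, $G$ contributes $o(\sigma_n^2)$ to the expectation in \eqref{eq:l2}.

Truncate the variables $w_{i\pm}1\{\pm Y_{i\pm}>0\}$ at a fixed level that keeps their means above $3\gamma/2$. Hoeffding's inequality then gives $\Pr(G^c)=O(e^{-an})$ for some $a>0$. The same bound holds after a fixed number of terms are deleted from $\hat P_\pm$. It follows that $\e((\mu_0+L)^21_{G^c})=o(\sigma_n^2)$. This proves the claim about clipping to $[-n,n]$, because the clipped estimate obeys the same bound on $G$ once $n>|\mu_0|$, and $n^2\Pr(G^c)=o(1/n)$.

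For $\hat\mu$ itself we must still bound $\e(\hat\mu^21_{G^c})$. Let the second moment be finite for sample sizes $k_\pm$. Let $J$ run over all subsamples of those sizes, keeping pairs together under paired sampling. There are at most $n^{k_++k_-}$ of them. Write $\Psi_J$ and $\hat\mu_J$ for the estimating function and the estimate from $J$. Then $\Psi$ is the average of the $\Psi_J$. If $0\le\mu<\hat\mu$, then $\Psi(\mu)>0$ by our choice of zero. So some $\Psi_J(\mu)>0$, and then $\hat\mu_J>\mu$. Together with the symmetric argument, this shows that $|\hat\mu|\le\max_J|\hat\mu_J|$.

Let $G_J\subset G$ be defined like $G$, with the terms of $J$ deleted. It is independent of $\hat\mu_J$, and therefore
$$
\e(\hat\mu^21_{G^c})\le\sum_J\e(\hat\mu_J^2)\Pr(G_J^c)=O\bigl(n^{k_++k_-}e^{-an}\bigr)=o(1/n).
$$
The sufficient condition follows from $|\hat\mu|\le\max_{i,\pm}|f_{i\pm}|$.
\end{proof}

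\section{Other error bounds for SNIS}\label{sec:references}

The closest earlier result is the theorem of \citet{owen:2025}. The function $\Psi$, the estimate $\hat\mu$, the optimal proposals and the variance formula are all from that paper. It also suggests paired sampling, following \citet{bran:elvi:2024}. Table~\ref{tab:compare} compares the guarantees.

\begin{table}
\centering\small
\begin{tabular}{llll}
\toprule
Result & Estimate & Proposals & Conclusion\\
\midrule
\citet{owen:2025} & $\hat\mu$ & fixed & normal limit\\
Theorem~\ref{thm:main}(a) & $\check\mu$ & any & $\mathrm{MSE}\le C(f,p,I)\sigma_n^2$ for $n_\pm\ge6$\\
Theorem~\ref{thm:main}(b) & $\check\mu$ & regular sequence & $\mathrm{MSE}\le(1+o(1))\sigma_n^2$\\
Theorem~\ref{thm:main}(c) & $\hat\mu$, $\check\mu$ & regular sequence & normal limit $\iff\Lambda_n\to0$\\
Theorem~\ref{thm:be} & $\hat\mu$, SNIS & any & Berry--Esseen bound\\
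Theorem~\ref{thm:dichotomy} & $\hat\mu$, SNIS & fixed & MSE always $\infty$, or $\sim\sigma_n^2$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}Guarantees stated in terms of the variance formula $\sigma_n^2$.}
\end{table}

For ordinary SNIS with weight $w=p/q$, \citet{agap:etal:2017} bound the MSE by a multiple of $1/n$ under moment conditions. Theorem 2.2 of \citet{deli:etal:2026} weakens those conditions. For the MSE it needs $\e_q(w^2f^2)$, $\e_q(w^a)$ and $\e_q(|f|^b)$ to be finite, with $a,b\ge2$ and $ab/(a+b+2)\ge2$. For a proposal that is positive wherever $p$ is, Theorem~\ref{thm:dichotomy} needs only $0<\tau_q^2=\e_q(w^2Y^2)<\infty$ and $\e_q(f^2)<\infty$, and it identifies the constant as $\tau_q^2$. Proposition~\ref{prop:gumbel} shows that finiteness of $\e_q(w^2)$ and $\e_q(w^2f^2)$, which suffices for the delta method, does not suffice for the actual variance.

Bounds of that earlier kind do not vanish for any proposal. They also rely on moments of $w$, and the second moments of $w_\pm$ are typically infinite at $q_\pm^*$. \citet{aeck:etal:2026} give error bounds for defensive SNIS with an estimated proposal, including a version with a clipped denominator. \citet{dely:port:2018} prove a central limit theorem for adaptive importance sampling at the scale $n^{-1/2}$. A limit at that scale is degenerate if the proposals approach zero variance, whereas ours are at the scale $\sigma_n$.

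Other zero variance strategies estimate the numerator and denominator of the SNIS ratio from different proposals. See \citet{rain:etal:2020} and the review in \citet{owen:2025}. \citet{bran:elvi:2024} couple the two estimates and give a nonasymptotic bound in probability. Those strategies need a proposal close to $p$. The estimate $\check\mu$, like $\hat\mu$, does not.

Several of our tools are standard. Taking a median of independent estimates goes back to \citet{nemi:yudi:1983}, and \citet{dau:2022} applies it to SNIS. One Newton step from a pilot estimate is a classical device; see \citet{bick:1975}. Here the step is damped by the largest slope in order to get \eqref{eq:damped}. The inversion \eqref{eq:invert} is used for monotone estimating equations by \citet{hube:1964}, and \citet{bent:etal:1997} give a Berry--Esseen bound for $M$-estimators. Theorem~\ref{thm:dichotomy} is similar in spirit to the moment convergence for sample quantiles in \citet{bick:1967}.

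\section{Conclusions}\label{sec:conclusions}

Owen's variance formula can understate the MSE of EE-SNIS by an infinite factor. After a safeguard that costs no extra function evaluations, it bounds the MSE up to a constant at every sample size $n_\pm\ge6$, and with constant one in the limit. Because these bounds are uniform over proposals, an adaptive method can aim to minimize the two OIS variances $\sigma_\pm^2$ without separately controlling moments of $p/q_\pm$.

We have not optimized the absolute constants, and we give no rate for the $o(1)$ term in Theorem~\ref{thm:main}(b). That theorem uses independence of the two samples. It is open whether it extends to paired sampling, where cancellation can make $\sigma_n^2$ much smaller than either OIS variance, or to proposals that are updated after every point.

\end{document}
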